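# Minimax Estimation of Stochastically Transitive Comparisons in Time $\exp(n^{1/6+o(1)})$, with a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong stochastic transitivity (SST) is what remains of the Bradley-Terry-Luce (BTL) model when an adversary may choose the win probabilities, provided that they respect a ranking. With about one comparison per pair, an SST matrix on $n$ items can be estimated with squared Frobenius error $n$, up to logarithms. The known estimators with this rate search over all $n!$ rankings, and the best published polynomial-time guarantee is $n^{7/6}$. We give a spectral algorithm that attains the minimax rate in time $\exp(n^{1/6+o(1)})$. We also prove that polynomial estimators of degree $n^{1/6-\delta}$ miss this rate by a polynomial factor, for every fixed $\delta>0$. Under the usual heuristic correspondence between degree and running time, the two results identify $1/6$ as the exact exponent in the computational cost of optimal estimation.

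## 1 Introduction

A ranking method should tolerate data that depart from the model for which it was designed. Lee, Makur, and Singh [1], following [2], study spectral ranking when an adversary influences *which pairs are compared*, while outcomes still follow the BTL model. Yang and Ma [3] have since shown that this adversary costs the standard spectral and likelihood methods at most logarithmic factors.

An adversary who controls the *win probabilities* is much less well understood. Suppose we require only that a better item does at least as well against every opponent. This is the SST model [4, 5]. Statistically, the extra freedom is almost harmless: the minimax squared Frobenius error is $n$ up to logarithms, as in the BTL model [5, 6].

The computational cost has remained open. Polynomial-time guarantees have improved from $n^{3/2}$ [5] to $n^{5/4}$ [6] and then to $n^{7/6}$ [7, 8]. A statistical-computational gap has been conjectured, and the question is posed in [8] and surveyed in [9]. To our knowledge, no minimax-optimal algorithm with running time $2^{o(n)}$ was known.

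### 1.1 Contributions

- We attain the minimax rate, up to logarithms, in time $\exp(O(n^{1/6}\log^2 n))$ (Theorem 3.1). The guarantee covers every SST matrix and every bivariate isotonic matrix with two unknown permutations.
- We construct a distribution on SST matrices under which every estimator of degree $D\le n^{1/6}/\log^{75}n$ has error at least $c\,n\,(n^{1/6}/D)^{1/25}$ (Theorem 4.1).

Both theorems are unconditional. The second concerns a restricted class of estimators, and we do not prove a lower bound for arbitrary algorithms. We also do not determine the best polynomial-time rate.

### 1.2 Related Work

When one of the two permutations is known, efficient minimax estimators exist [7, 10]. They also exist for matrices with boundedly many distinct values [11]. Planted clique hardness is known for *adaptive* SST estimation [12], but it does not separate the worst-case rates.

Our algorithm uses several established ideas:

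- Alternating row and column sorting comes from [6].
- Hierarchical refinement, dimension reduction using neighboring groups, and spectrally chosen nonnegative weights come from [7, 8, 10].
- Enumerating a leading eigenspace comes from work on unique games [13].
- Enumerating small supports appears in [14].
- The final denoising step is Haar thresholding for functions of bounded variation [15].

The new ingredients are the use of eigenvalue decay along monotone chains to limit the search, and an inequality that converts the resulting row and column guarantees into the minimax rate.

The low-degree framework for estimation is due to Schramm and Wein [16]. Our dual certificate follows the approach of Sohn and Wein [17]. Hiding a direction by matching moments is familiar from statistical query lower bounds [18]. Here the matching must preserve monotonicity, and the analysis must be sharp in the degree.

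### 1.3 Notation

Throughout, $n$ is sufficiently large and $L=\lceil\log_2n\rceil+1$. We write $A\lesssim B$ if $A\le(\log n)^{O(1)}B$. The symbols $O(\cdot)$ and $\asymp$ hide only absolute constants. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_k$ is the $k$th largest singular value. The *oscillation* of an array is its maximum minus its minimum. "With high probability" means with probability at least $1-n^{-c}$, where $c$ can be made as large as needed for polynomially many union bounds.

## 2 Problem Formulation

### 2.1 Strong Stochastic Transitivity

Let $M_{ij}=1-M_{ji}\in[0,1]$ be the probability that $i$ beats $j$. The matrix $M$ is *SST* if there is a ranking such that $M_{ik}\ge M_{jk}$ for all $k$ whenever $i$ is ranked above $j$.

More generally, $M\in[0,1]^{n\times n}$ is *permuted bi-isotonic* if its rows and columns can be ordered so that it is nondecreasing in both indices. Every SST matrix has this property. In the analysis we fix such orders and call them the true orders.

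### 2.2 Observation Model

We use Poisson sampling, as in [6, 8, 11]. Each pair is compared an independent $\mathsf{Poisson}(1)$ number of times, with independent outcomes. The win counts $N_{ij}\sim\mathsf{Poisson}(M_{ij})$ are then independent over ordered pairs, and the diagonal counts can be simulated. For a general permuted bi-isotonic matrix, we take these counts as the observations.

### 2.3 Low-Degree Estimators

The *design* records how often each pair is compared. An estimator has *degree at most $D$* if, for each design, each entry of $\hat M$ is a polynomial of degree at most $D$ in the binary outcomes. The coefficients are unrestricted.

Degree $D$ is a standard proxy for running time $\exp(D\,\mathrm{polylog}\,n)$ [14, 16]. This correspondence is a heuristic, and general formulations of it have counterexamples [19, 20].

## 3 Main Results on Spectral Search

### 3.1 Error Bound

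**Theorem 3.1 (Minimax Rate in Subexponential Time).** *There is a randomized algorithm with running time $\exp(O(n^{1/6}\log^2n))$ such that, for every permuted bi-isotonic matrix $M$,*
$$\|\hat M-M\|_F^2\le n(\log n)^{O(1)}$$
*with probability at least $1-n^{-5}$.*

The theorem is proved in Appendix A.

### 3.2 The Algorithm

**Batches.** Assign each win uniformly at random to one of $T=5L(8L+5)+1$ batches. For each batch, let $Y_{ij}$ equal $T$ if the batch contains a win of $i$ over $j$, and $0$ otherwise.

These matrices are independent, with independent entries of mean $T(1-e^{-M_{ij}/T})\in[0,1]$. This transformation of $M_{ij}$ is increasing and has a $2$-Lipschitz inverse on its range. It therefore suffices to estimate the transformed matrix, which we again call $M$.

For a large absolute constant $c_0$, set
$$r=\lceil n^{1/6}\rceil,\qquad \tau=c_0T\sqrt{\log n},\qquad \Delta=L^6\tau.$$
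By Hoeffding's inequality, a linear statistic of a fresh batch whose weights have norm at most one is within $\tau$ of its mean with high probability.

**Splits.** We maintain ordered partitions of the rows and of the columns into *groups*, starting from the trivial partitions. Rows and columns may be deleted along the way.

To *split* a row group by a vector $\mathbf v\ge0$ with $\|\mathbf v\|\le1$, compute the scores $\langle Y_i,\mathbf v\rangle$ from a fresh batch. Draw a uniformly shifted grid of spacing $\Delta$. Delete the rows whose scores are within $\tau$ of the grid, and group the others by grid cell.

With high probability, each surviving score lies in the same cell as its mean. The new groups then respect the true order, and $\langle M_i,\mathbf v\rangle$ has oscillation at most $\Delta$ on each of them.

**Epochs.** Run $5L$ epochs. Each has a row pass and a column pass. The two passes use the same batches and refer to the partitions as they stood at the start of the epoch. The column pass is the transpose of the following row pass.

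*Step 1: Lists.* A group has *class* $a$, a power of two, if its size is in $[a,2a)$. For each power of two $b\le n$, form two ordered lists of column sets.

- The first consists of the groups of class $b$.
- The second merges the groups of size less than $b$, in order, into *chunks* with sizes in $[b,2b)$. Fewer than $b$ columns are left over.

*Step 2: Active blocks.* Fix a list $C_1<C_2<\cdots$ with parameter $b$, and let $R_1<R_2<\cdots$ be the row groups of class $a$. Define
$$\omega_{k\ell}=\operatorname{mean}(M_{R_{k+1}\times C_{\ell+1}})-\operatorname{mean}(M_{R_{k-1}\times C_{\ell-1}}),$$
where a missing first term is $1$ and a missing second term is $0$. This bounds the oscillation of $M$ on $R_k\times C_\ell$.

Estimate $\omega_{k\ell}$ from one fresh batch, add $2\tau/\min(a,b)$, and truncate above at $1$ to obtain $\hat\omega_{k\ell}$. Call the block *active* if $\hat\omega_{k\ell}\ge8\tau/\min(a,b)$. Its *level* is the power of two $H\le1$ with $H/2<\hat\omega_{k\ell}\le H$.

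For each row group $R$, list, and level, let $A$ be the set of list members that form an active block of that level with $R$. Represent row $i$ by the vector $\boldsymbol\mu_i\in\mathbb R^A$ with coordinates
$$\mu_{i,C}=|C|^{-1/2}\sum_{j\in C}M_{ij}.$$
Each batch gives an empirical version of these vectors. A weight vector on $A$ corresponds isometrically to a weight vector on the columns.

*Step 3: Search.* The *heir* of $R$ is the current subgroup of $R$ with at least $3|R|/4$ rows, if there is one. Initially it is $R$ itself. If $R$ has class $a$, its *depths* are the powers of two $1\le\alpha\le\max(1,a/8)$.

Perform $2L+1$ rounds, each using four fresh batches. In each round, process every heir $G$ and each of its sets $A$ as follows.

1. Form two independent empirical versions $Z_1,Z_2$ of the matrix $\mu\in\mathbb R^{G\times A}$. Let $J$ be the projection of $\mathbb R^G$ orthogonal to the constants. Let $\Pi$ project onto the top $\min(2Lr,|A|)$ right singular vectors of $Z_1^\top JZ_2$.
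2. Form the *spectral family*, which consists of the coordinatewise positive parts of a $1/2$-net of the unit sphere in the range of $\Pi$. For each depth $\alpha$, also form the *sparse family*
$$\{\mathbf 1_S/\sqrt{|S|}:\ S\subseteq A,\ 1\le|S|\le\min(r,\alpha)\}.$$
3. For each depth $\alpha$ and each of its two families $\mathcal V$, put $t=\Delta\sqrt{1+\log|\mathcal V|/\alpha}$. Score the rows of $G$ using the third batch. Select a vector $\mathbf v^+\in\mathcal V$ that maximizes the number of scores more than $3t$ above their median. Select $\mathbf v^-$ likewise for scores more than $3t$ below their median.
4. After processing all sets $A$, split $G$ by all selected vectors, using the fourth batch.

**Output.** Order the surviving rows and columns consistently with the final partitions. Arrange the last batch accordingly, and append rows and columns of ones to reach side length $2^{L-1}$. Hard-threshold its two-dimensional Haar coefficients at $2\tau$.

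Run the whole procedure $10L$ times with independent grid shifts. For each entry, use the first run in which both its row and its column survive.

## 4 Main Results on Low-Degree Estimators

### 4.1 Lower Bound

**Theorem 4.1 (Lower Bound up to Degree $n^{1/6}$).** *Let $1\le D\le n^{1/6}/\log^{75}n$. There is a distribution on $n\times n$ SST matrices such that, for every fixed design with at most $\log n$ comparisons per pair, every estimator of degree at most $D$ satisfies*
$$\mathbb E\|\hat M-M\|_F^2\ge c\,n\left(\frac{n^{1/6}}{D}\right)^{1/25},$$
*where $c>0$ is an absolute constant.*

The theorem is proved in Appendix B. It covers round-robin tournaments. It also covers Poisson sampling, which satisfies the design condition with probability $1-o(1)$. In particular, degree $n^{1/6-\delta}$ forces error $\Omega(n^{1+\delta/25})$, and error $n(\log n)^{O(1)}$ requires degree at least $n^{1/6}/(\log n)^{O(1)}$.

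### 4.2 The Hard Distribution

The notation here and in Appendix B is independent of that of Section 3. Set
$$z=(n^{1/6}/D)^{1/25},\qquad d=\lfloor(nz^{-64})^{1/6}\rfloor,\qquad w=\lfloor n/(2d)\rfloor,$$
$$\varphi=z^{-7},\qquad\varepsilon=d^{-2}z^{-28},\qquad h=\frac1{60d},\qquad\nu=\varepsilon h\sqrt{\varepsilon/2},\qquad\eta=35d\nu.$$

Take $2d$ disjoint groups of $w$ items. Call $d$ of them row groups, indexed by $R\in[d]$, and the others column groups, indexed by $C\in[d]$. Draw the following variables independently.

- Each pair $(R,C)$ has a *switch* $s_{RC}\sim\mathsf{Bernoulli}(\varphi)$.
- Each item has a *type* $t\in\{0,\pm1,\dots,\pm3d,\pm\infty\}$. Each infinite type has probability $\varepsilon$, each nonzero finite type has probability $1/(12d)$, and type $0$ has probability $1/2-2\varepsilon$.

Let $g(\infty,\infty)=1$, $g(-\infty,-\infty)=-1$, and $g=0$ otherwise. Let $\psi$ have period three, with values $(1,-2,1)$ at $1,2,3$. Define $J_0$ and $J_1$ by the following table.

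| $k$ | $\le0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| $J_0(k)$ | 0 | 2 | 12 | 25 | 25 |
| $J_1(k)$ | 0 | 0 | 17 | 22 | 25 |

For $C\in[d]$, $\sigma\in\{0,1\}$, and $1\le t\le3d$, put
$$f_{C,\sigma}(t)=\nu\bigl[3t+\sigma\psi(t)+d\,J_\sigma(t-3C+3)\bigr].$$
Set $f_{C,\sigma}(\infty)=\eta$ and extend to an odd function. Each $f_{C,\sigma}$ is nondecreasing and bounded by $\eta\le h$ in absolute value.

For $i$ in row group $R$ and $j$ in column group $C$, let $M_{ij}=M^0_{ij}+X_{ij}$, where
$$M^0_{ij}=\tfrac12+6h(R+C),\qquad X_{ij}=h\,s_{RC}\,g(t_i,t_j)+f_{C,s_{RC}}(t_i)+f_{R,s_{RC}}(t_j).\tag{1}$$
Set $M_{ji}=1-M_{ij}$, and set all other entries to $1/2$. We call the first term of $X_{ij}$ the *corner* and the other two terms *masks*.

Since $|X_{ij}|\le3h$, the entries $M_{ij}$ in (1) lie in $[1/2,3/4]$. They are nondecreasing in $(R,t_i)$ and in $(C,t_j)$, both ordered lexicographically. Rank the row items first, in decreasing order, then the unused items, and then the column items, in increasing order. This ranking shows that $M$ is SST.

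## 5 Analysis and Proof Sketches for Main Results

### 5.1 Proof Sketch of Theorem 3.1

The following informal calculation explains the exponent. Suppose that the rows and columns have been sorted into $d$ groups each. The difficult blocks are those in which a fraction $\varepsilon$ of the rows and columns meet in a raised corner of height $1/d$. Such corners contribute error about $n^2\varepsilon^2/d^2$, so they matter only if $\varepsilon\ge d/\sqrt n$.

At this boundary, the corners create a covariance direction of strength about $\varepsilon$ in $\mathbb R^d$. Monotonicity makes the $k$th covariance eigenvalue at most about $k^{-2}$. The dimension that must be searched is therefore
$$\min(d,\varepsilon^{-1/2})\le\min(d,\,n^{1/4}d^{-1/2})\le n^{1/6}.$$

For the formal proof, let $\mathbf u_\alpha(G)\ge0$ be the vector $\boldsymbol\mu_i$ of the $\alpha$th highest row of $G$ minus that of the $\alpha$th lowest.

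**Lemma 5.1 (Variation within Heirs).** *With high probability, at the end of each epoch, every heir $G$ of a class-$a$ group satisfies the following for each of its sets $A$ and depths $\alpha$:*
$$\|\mathbf u_\alpha(G)\|^2\lesssim1+\frac{\sqrt{a|A|}+|A|+a/r^2}{\alpha},\tag{2}$$
$$\sum_{C\in S}u_{\alpha,C}(G)^2\lesssim1\qquad\text{for all }S\subseteq A\text{ with }|S|\le\min(r,\alpha).\tag{3}$$

These bounds concern only averages over blocks. The next lemma shows that their row and column versions together control the individual entries.

**Lemma 5.2 (Total Error on Heirs).** *With high probability, at the end of each epoch,*
$$\sum_{G,K}\min_{c\in\mathbb R}\sum_{i\in G,\,j\in K}(M_{ij}-c)^2\lesssim n,$$
*where $G$ ranges over row heirs and $K$ over column heirs.*

A group can shrink substantially only $O(\log n)$ times. Hence every surviving entry is covered by Lemma 5.2 in some epoch.

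### 5.2 Proof Sketch of Theorem 4.1

The corners in (1) have total squared size of order $nz$. Sign symmetry makes every odd moment of $X$ vanish given the switches, and the masks cancel the corners' contribution to the covariance of adjacent entries. Up to small remainders, information about the switches thus first appears in connected patterns of four comparisons.

We bound the correlation of any polynomial with a corner by a sum over such patterns, linked through shared switches. A new switch contributes a counting factor $\varphi^2d$. Reusing a switch contributes a factor at most $D+1$. The sum therefore stays bounded up to $D\approx\varphi^2d$, which is $n^{1/6}$ up to a power of $z$.

## References

[1] D. Lee, A. Makur, and J. Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.

[2] Y. Yang, A. Chen, L. Orecchia, and C. Ma. Top-$K$ ranking with a monotone adversary. *COLT*, 2024.

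[3] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

[4] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[5] N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Trans. Inf. Theory*, 2017.

[6] C. Mao, A. Pananjady, and M. J. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 2020.

[7] A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

[8] E. Pilliat, A. Carpentier, and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*, 2024.

[9] A. Carpentier and N. Verzelen. Statistical and computational challenges in ranking. arXiv:2512.21111, 2025.

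[10] E. Pilliat, A. Carpentier, and N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. *Ann. Statist.*, 2023.

[11] M. Graf, A. Carpentier, and N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356, 2024.

[12] N. B. Shah, S. Balakrishnan, and M. J. Wainwright. Feeling the Bern: Adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Trans. Inf. Theory*, 2019.

[13] A. Kolla. Spectral algorithms for unique games. *Comput. Complexity*, 2011.

[14] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*, 2024.

[15] A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 1999.

[16] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

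[17] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

[18] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[19] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

[20] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

## Appendix A. Proofs on Spectral Search

Every concentration bound is applied conditionally on earlier batches and grid shifts. We work on the event that all splits respect the true orders and that
$$\omega\le\hat\omega\le\omega+4\tau/\min(a,b)$$
for every block. Thus a block with oscillation at least $8\tau/\min(a,b)$ is active, and an active block of level $H$ has $\omega\ge H/4$.

Along each diagonal, the quantities $\omega_{k\ell}$ telescope to at most $2$. There are at most $2n/\min(a,b)$ diagonals. For a fixed row class and list, the number $N$ of active blocks of level $H$ therefore satisfies
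$$N\le\frac{16n}{H\min(a,b)}\le n.\tag{4}$$

Divide each heir $G$ into *bands*. A row belongs to band $\alpha$ if $\alpha$ is the largest depth such that the row lies weakly between the $\alpha$th lowest and the $\alpha$th highest rows of $G$. There are at most $L$ bands, and band $\alpha$ has at most $16\alpha$ rows. The deepest band, called the *core*, has at least $a/2$ rows.

### A.1 Proof of Lemma 5.1

Consider one round, with heir $G$ before it and heir $G'$ after it.

**Selection.** We first show that, for each depth $\alpha$ and each of its families $\mathcal V$,
$$\langle\mathbf u_\alpha(G'),\mathbf v\rangle\le8t\qquad\text{for all }\mathbf v\in\mathcal V.\tag{5}$$

Let $k=\lfloor\alpha/4\rfloor$. With high probability, for every $\mathbf v\in\mathcal V$, at most $k$ scores from the third batch deviate from their means by more than $t$. Indeed, Hoeffding's inequality for signed sums over $k+1$ rows bounds the failure probability by
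$$|\mathcal V|(2n)^{k+1}\exp\bigl(-2(k+1)t^2/T^2\bigr).$$

Let $c_{\mathbf v}$ be the empirical median, and let $m(\mathbf v)$ count the scores above $c_{\mathbf v}+3t$. At least $|G'|-|G|/2\ge a/4>k$ rows of $G'$ have $\mathbf v^+$-score at most $c_{\mathbf v^+}$. One of them has mean score at most $c_{\mathbf v^+}+t$. Because we split by $\mathbf v^+$ and $\Delta\le t$, every row of $G'$ has mean score at most $c_{\mathbf v^+}+2t$.

At least $m(\mathbf v^+)-k$ rows of $G$ have a larger mean score. By monotonicity, $G'$ excludes the top $m(\mathbf v^+)-k$ rows of $G$.

For any $\mathbf v\in\mathcal V$, the rows with mean score above $c_{\mathbf v}+4t$ form a top segment of $G$. Its length is at most $m(\mathbf v)+k\le m(\mathbf v^+)+k$. Hence at most $2k<\alpha$ of these rows remain in $G'$. The same argument at the lower end proves (5).

For the sparse family, $t\lesssim1$. By (5), the $j$th largest coordinate of $\mathbf u_\alpha(G')$ is at most $8t/\sqrt j$ whenever $j\le\min(r,\alpha)$. Summing squares proves (3).

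**Eigenvalue decay.** Put
$$\Phi=\max_\alpha\alpha\|\mathbf u_\alpha(G)\|^2,\qquad\Sigma=\mu^\top J\mu.$$
Comparing every row with one core row gives $\|J\mu\|_F^2\le16L\Phi$.

Traverse band $\alpha$ in increasing order. Start a new segment whenever the squared distance from the first row of the current segment exceeds $\|\mathbf u_\alpha(G)\|^2/r$. Squared norms are superadditive on nonnegative vectors, so there are at most $r$ segments.

Replace each row by the first row of its segment. This approximates $\mu$ with rank at most $Lr$ and squared Frobenius error at most $16L\Phi/r$. The $r$th squared singular value of the residual is at most $1/r$ times this error. Consequently,
$$\sigma_{2Lr+1}(\Sigma)\le\sigma_{Lr+r}(\mu)^2\le16L\Phi/r^2.\tag{6}$$

**Subspace estimation.** Write $Z_\ell=\mu+W_\ell$. For any matrix $B$ independent of $W_\ell$, Hoeffding's inequality and a net argument give
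$$\|B^\top W_\ell\|\lesssim\|B\|\sqrt{\operatorname{rank}B+|A|}$$
with high probability. Apply this with $B$ equal to the identity, to $J\mu$, and (for $\ell=2$) to $JW_1$. We obtain
$$\|Z_1^\top JZ_2-\Sigma\|\lesssim\sqrt{(\Phi+a)|A|}+|A|.$$
By Weyl's inequality, $\|\Sigma(I-\Pi)\|$ is at most $\sigma_{2Lr+1}(\Sigma)$ plus twice this error. Hence (6) gives
$$\lambda:=\|J\mu(I-\Pi)\|^2\lesssim\Phi/r^2+\sqrt{(\Phi+a)|A|}+|A|.\tag{7}$$

**Iteration.** For $\alpha\ge2$, let $\bar{\mathbf u}$ be the average of the rows of $G'$ with ranks in $(\alpha/2,\alpha]$ from the top, minus the corresponding average from the bottom. Coordinatewise,
$$\mathbf u_\alpha(G')\le\bar{\mathbf u}\le\mathbf u_{\alpha/2}(G').$$
For $\alpha=1$, take $\bar{\mathbf u}=\mathbf u_1(G')$.

In both cases $\bar{\mathbf u}=\mu^\top\mathbf c$, where $\mathbf c$ is orthogonal to the constants and $\|\mathbf c\|^2\le4/\alpha$. Thus $\|(I-\Pi)\bar{\mathbf u}\|^2\le4\lambda/\alpha$.

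Since $\bar{\mathbf u}\ge0$, replacing a vector by its positive part cannot decrease its inner product with $\bar{\mathbf u}$. So some $\mathbf v$ in the spectral family has $\|\Pi\bar{\mathbf u}\|\le2\langle\bar{\mathbf u},\mathbf v\rangle$. This family has $\log|\mathcal V|\lesssim|A|$. Applying (5) at depth $\max(1,\alpha/2)$ gives
$$\alpha\|\mathbf u_\alpha(G')\|^2\lesssim\alpha+|A|+\lambda.\tag{8}$$

By (7), (8), and the arithmetic-geometric mean inequality, the next value $\Phi'$ satisfies
$$\Phi'\le\Phi/2+(\log n)^{O(1)}(a+|A|).$$
Initially $\Phi\le n^2$. After $2L$ rounds, therefore, $\Phi\lesssim a+|A|$. Substituting this into (7) and (8) in the last round proves (2). ∎

### A.2 Proof of Lemma 5.2

Fix row and column classes $a,b$ and depths $\alpha,\beta$. There are $O(L^4)$ choices. Let $G,K$ be the heirs of groups $R,C$ of these classes.

Let $p_j\ge0$ be the difference in column $j$ between the $\alpha$th highest and $\alpha$th lowest rows of $G$. Let $q_i\ge0$ be the corresponding difference in row $i$ for the columns of $K$ at depth $\beta$. Define
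$$P=\sum_{j\in\text{band }\beta\text{ of }K}p_j,\qquad P_*=\sum_{j\in C}p_j,\qquad Q=\sum_{i\in\text{band }\alpha\text{ of }G}q_i,\qquad Q_*=\sum_{i\in R}q_i.$$
Unindexed sums below run over pairs $(G,K)$.

Each of $p$ and $q$ is a difference of two monotone sequences in $[0,1]$, so each has total variation at most $2$. Telescoping gives $\sum_Gp_j\le1$ for each $j$ and $\sum_Kq_i\le1$ for each $i$. Therefore
$$\sum_GP\le16\beta,\qquad\sum_KQ\le16\alpha,\qquad\sum P_*\le n,\qquad\sum Q_*\le n.\tag{9}$$

Take $i,j$ in the chosen bands and $i',j'$ in the cores. Changing the two indices in either order shows that
$$|M_{ij}-M_{i'j'}|\le\min(p_j+q_{i'},\,q_i+p_{j'})\le\sqrt{p_jq_i}+p_{j'}+q_{i'}.$$
Average over $i',j'$, square, and sum over $i,j$. The squared distance of these entries from the mean of $M$ on the product of the cores is
$$O\bigl(PQ+\alpha P_*^2/b+\beta Q_*^2/a\bigr).$$
By symmetry, it suffices to prove $\sum\alpha P_*^2/b\lesssim n$ and $\sum PQ\lesssim n$.

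**The sum of $\alpha P_*^2/b$.** Write $\bar p_C$ for the mean of $p$ on a column set $C$. For any list, (2), (4), and Cauchy-Schwarz give
$$\sum_G\ \sum_{C:\,R\times C\text{ active}}\alpha|C|\,\bar p_C^2\lesssim n.\tag{10}$$

Now let $C$ range over the groups of class $b$. Blocks with $\bar p_C\le64\tau/a$ contribute $\lesssim\sum P_*\le n$. Divide the other blocks into $O(L)$ ranges $x<\bar p_C\le2x$. For a given range, let $\ell$ be the least power of two with $\ell\ge16\tau/x$. Then $\ell\le a$.

If $b\ge\ell$, these blocks are active, and (10) applies.

If $b<\ell$, each $C$ lies in a chunk with parameter $\ell$ or among the leftover columns. For fixed $G$, each chunk contributes $O(\alpha\ell x^2)$, as do the leftover columns. There are two kinds of contributing chunks.

- A chunk on which $p$ has mean at least $x/2$ is active. Its contribution is at most a constant times its term in (10).
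- On any other contributing chunk, $p$ has oscillation at least $x/2$. There are at most $4/x$ such chunks.

The second kind and the leftover columns contribute $O(\alpha\ell x)\lesssim\alpha$. Summing over the at most $n/a$ heirs proves the first bound.

**The sum of $PQ$.** By (9), blocks with $\min(P,Q)\le16\tau$ contribute $\lesssim n$. Every other block has oscillation at least
$$\max\Bigl(\frac P{2b},\frac Q{2a}\Bigr)>\frac{8\tau}{\min(a,b)},$$
so it is active in both passes, with the same level.

Divide these blocks into $O(L^3)$ families. Within each, the level $H$ is fixed, and $P$ and $Q$ each vary by at most a factor of two. From now on, all sums run over one family. By symmetry assume $a\le b$. Then $aH\ge1$, and (4) gives $N\lesssim n/(aH)$. Define
$$U=\frac a{bn}\sum P^2,\qquad V=\frac b{an}\sum Q^2,$$
and define $U_*\ge U$ and $V_*\ge V$ using $P_*$ and $Q_*$. By Cauchy-Schwarz, it suffices to show that $UV\lesssim1$.

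We claim that
$$U_*\sqrt V\lesssim\sqrt V+1+\Bigl(\frac b{nH}\sum\frac{Q^2}{\alpha^2}\Bigr)^{1/2},\tag{11}$$
$$V_*\sqrt U\lesssim\sqrt U+1+\Bigl(\frac b{nH}\sum\frac{P^2}{\beta^2}\Bigr)^{1/2}.\tag{12}$$

Suppose first that $Q\ge16\alpha/r$ throughout the family. Since also $Q\ge16$, (9) shows that each $G$ occurs in at most $\min(r,\alpha)$ blocks of the family. Then (3) gives $U_*\lesssim1$, which implies (11).

Otherwise, $Q\le32\alpha/r$ throughout the family. There are at most $n^2/(ab)$ blocks, so $\sqrt V\lesssim\alpha\sqrt n/(ar)$. Summing (2) over $G$ and using $N\le n$ gives
$$U_*\lesssim1+\frac a{\alpha r^2}+\frac a\alpha\sqrt{\frac Nn}.$$
Multiply by $\sqrt V$. The middle term becomes
$$\frac{a\sqrt V}{\alpha r^2}\lesssim\frac{\sqrt n}{r^3}\le1.$$
This is the step that determines $r$. The square of the last term becomes
$$\frac{abN}{n^2}\sum\frac{Q^2}{\alpha^2}\lesssim\frac b{nH}\sum\frac{Q^2}{\alpha^2}.$$
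This proves (11). The transposed argument has the same factor $abN/n^2$ and proves (12).

Since $P\le16\beta H$, (9) gives $\sum P^2/\beta^2\lesssim Hn/b$. Thus (12) becomes
$$V_*\sqrt U\lesssim\sqrt U+1.\tag{13}$$

For (11), let $o$ be the oscillation of $q$ on $R$. Then $Q\le16\alpha(Q_*/a+o)$. Moreover, $o\le H$, and $\sum_Go\le2$ for each $K$. Hence
$$\frac b{nH}\sum\frac{Q^2}{\alpha^2}\lesssim\frac{V_*}{aH}+1\le V_*+1,$$
so
$$U\sqrt V\lesssim1+\sqrt{V_*}.\tag{14}$$

If $U\le1$, then (13) gives $UV\lesssim1$. If $U>1$, then (13) gives $V\le V_*\lesssim1$, and (14) again gives $UV\lesssim1$. ∎

### A.3 Proof of Theorem 3.1

Consider one run. Whenever a surviving row ends an epoch outside an heir, its group has shrunk below $3/4$ of its previous size. This happens at most $\log_{4/3}n$ times, and the same holds for columns. Since $2\log_{4/3}n<5L$, every final block lies in a product of two heirs from a single epoch.

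Let $\bar M$ be the matrix of means over final blocks. Summing Lemma 5.2 over epochs gives $\|M-\bar M\|_F^2\lesssim n$ on the surviving entries. The matrix $\bar M$ is bi-isotonic in the output order, including after padding.

A Haar detail coefficient on a dyadic square of side $\ell$ is at most $\ell$ times the oscillation on that square. For $\bar M$, these oscillations sum to $O(n/\ell)$ by telescoping along diagonals. Its coefficient vector therefore satisfies $\|\bar{\boldsymbol\theta}\|_1=O(nL)$.

Let $\boldsymbol\theta$ be the coefficient vector of the padded submatrix of $M$. With high probability, every empirical coefficient is within $\tau$ of its mean. The squared error after thresholding is then at most
$$9\sum_k\min(\theta_k^2,\tau^2)\le18\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|^2+18\tau\|\bar{\boldsymbol\theta}\|_1\lesssim n.$$

A row or column undergoes $O(L^5)$ splits per run. Each deletes it with conditional probability $2\tau/\Delta=2L^{-6}$. Given the data, each entry thus survives each run independently with probability at least $1/2$. With probability at least $1-n^{-8}$, every entry survives some run. The total error is at most the sum of the errors of the $10L$ runs.

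Finally, a sparse family has at most $(n+1)^r$ members. A spectral net has dimension at most $2Lr$ and can be generated from a grid in time $\exp(O(Lr\log n))$. There are polynomially many families, and all other steps take polynomial time. ∎

## Appendix B. Proof of Theorem 4.1

Put $m=\varepsilon h$. The parameter choices give $z\ge\log^3n$ and
$$\varphi^2d\ge D+2,\qquad\eta\le m,\qquad w\varepsilon^2\asymp dz^8,\qquad wm^2\asymp z^8/d,\qquad w\eta^2\asymp z^{-20}/d.\tag{15}$$
In particular, $d\ge z^{14}$. In this appendix, $K$ denotes an absolute constant that may increase from line to line.

Regard each comparison between a row item and a column item as an edge of a bipartite multigraph. Its *label* is the corresponding pair $(R,C)$. All other outcomes are independent of these edges and of $M$, so we condition on them.

Fix a row item $i_0$ and a column item $j_0$, and let $x$ be the corner term of $X_{i_0j_0}$. We will show that every polynomial $F$ of degree at most $D$ satisfies
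$$(\mathbb E[xF])^2\le K\varphi^2\varepsilon^4h^2\,\mathbb E[F^2].\tag{16}$$

### B.1 A Dual Certificate

Let $Y_e$ indicate a win by the row item. Let $\mathbb Q$ be the law under which the $Y_e$ are independent with means $M_e^0$, and put
$$\chi_e=\frac{Y_e-M^0_e}{M^0_e(1-M^0_e)}.$$
Superscripts by sets denote products. Given the types and switches, the likelihood ratio with respect to $\mathbb Q$ is $\prod_e(1+X_e\chi_e)$. Hence
$$\mathbb E[xF]=\sum_S\mathbb E[xX^S]\,\mathbb E_{\mathbb Q}[\chi^SF],\tag{17}$$
where $S$ ranges over edge sets.

Represent $x$ by an additional *root edge* $e_0$ joining $i_0$ to $j_0$, with $X_{e_0}=x$. Given the switches, the moment $\mathbb E[xX^S\mid s]$ factors over the connected components $B$ of $S\cup\{e_0\}$. Expand each factor as
$$\ell_B(s):=\mathbb E[X^B\mid s]=\sum_T\ell_{B,T}\,s^T,$$
where $T$ ranges over subsets of the labels of $B$.

For a choice of one set $T_B$ per component, link two components when their chosen sets intersect. The *root cluster* $\Gamma$ consists of the components connected in this way to the one containing $e_0$, together with their sets $T_B$. Write $S_\Gamma$ for its edges other than $e_0$ and $V_\Gamma$ for its vertices. Put
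$$U_\Gamma=\bigcup_{B\in\Gamma}T_B,\qquad c_\Gamma=\varphi^{|U_\Gamma|}\prod_{B\in\Gamma}\ell_{B,T_B}.$$

Fix $\Gamma$ in (17). The remaining edges form an arbitrary set $S'$ that avoids $V_\Gamma$, and their chosen label sets avoid $U_\Gamma$. Summing over these label sets gives $\mathbb E[X^{S'}\mid s_{U_\Gamma}=0]$. Summing over $S'$ then gives the likelihood ratio of a modified model, in which $s_{U_\Gamma}=0$ and every edge touching $V_\Gamma$ has its law under $\mathbb Q$.

Expectations in the modified model are obtained from the original model by multiplying by
$$\Lambda_\Gamma=\frac{\mathbf 1\{t_{V_\Gamma}=0,\ s_{U_\Gamma}=0\}}{\mathbb P(t_{V_\Gamma}=0,\ s_{U_\Gamma}=0)}\prod_{e\text{ touching }V_\Gamma}(1+X_e\chi_e)^{-1},$$
where the product is over actual comparisons. Thus
$$\mathbb E[xF]=\mathbb E\Bigl[F\sum_{\Gamma:\,|S_\Gamma|\le D}c_\Gamma\Lambda_\Gamma\chi^{S_\Gamma}\Bigr].\tag{18}$$
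Clusters with more than $D$ edges contribute nothing, because their variables $\chi_e$ are centered and independent of everything else in the modified model.

Terms with $S_\Gamma\ne S_{\Gamma'}$ are orthogonal. Indeed, take $e\in S_\Gamma\setminus S_{\Gamma'}$. On the support of $\Lambda_\Gamma$, both endpoints of $e$ have type zero, so $X_e=0$. Given the types and switches, $Y_e$ then enters the product of the two terms only through the centered factor $\chi_e$.

On the same support, every edge touching $V_\Gamma$ has $|X_e|\le\eta$. Its inverse likelihood ratio has conditional second moment at most $1+6\eta^2$. Each vertex meets at most $dw\log n$ edges, and $dw\eta^2\log n=o(1)$ by (15). Also, type zero has probability at least $1/4$, and a switch vanishes with probability at least $1/2$. It follows that
$$\mathbb E[(\Lambda_\Gamma\chi^{S_\Gamma})^2]\le K^{|S_\Gamma|+1}.$$

At most $2^{|S|+1}$ clusters have a given edge set $S$. Cauchy-Schwarz in (18) now yields
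$$(\mathbb E[xF])^2\le\mathbb E[F^2]\sum_{\Gamma:\,|S_\Gamma|\le D}K^{|S_\Gamma|+1}c_\Gamma^2.\tag{19}$$

### B.2 Two Properties of the Masks

Call $\{3C-2,3C-1,3C\}$ *cell* $C$. Direct calculation over $k=1,2,3$ gives the following values.

| | $\sum J_\sigma$ | $\sum J_\sigma^2$ | $\sum kJ_\sigma$ | $\sum\psi J_\sigma$ |
|---|---|---|---|---|
| $\sigma=0$ | 39 | 773 | 101 | 3 |
| $\sigma=1$ | 39 | 773 | 100 | $-12$ |

**Covariance.** Suppose that $C\ne C'$, or that $C=C'$ and $\sigma=\sigma'$. The function $\psi$ is orthogonal to affine functions on each cell. By the first two columns of the table, the product of the two $J$ terms has a sum that does not depend on the switches. So the part of $\nu^{-2}\sum_{t=1}^{3d}f_{C,\sigma}(t)f_{C',\sigma'}(t)$ that depends on the switches is
$$6d\sigma\sigma'-3d(\sigma+\sigma')+d\sigma(3-15\sigma')+d\sigma'(3-15\sigma)=-24d\sigma\sigma'.$$
Since $4\nu^2=2\varepsilon^3h^2$,
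$$\mathbb E[f_{C,\sigma}(t)f_{C',\sigma'}(t)]=\mathbb E[f_{C,0}(t)f_{C',0}(t)]-2\varepsilon^3h^2\sigma\sigma'.\tag{20}$$

**Higher moments.** Let $G$ be a product of $k$ functions $f_{C',\sigma'}$, all with $C'\ne C$. For every $j\ge1$,
$$\bigl|\mathbb E[(f_{C,1}^j-f_{C,0}^j)G]\bigr|\le(K\eta)^{j+k}\bigl(d^{-2}+d^{-1}\mathbf 1\{j\ge3\}\bigr).\tag{21}$$

To prove this, divide all masks by $\eta$ and put $H=f_{C,1}^j-f_{C,0}^j$. This function vanishes at $0$ and $\pm\infty$. By symmetry, the expectation is at most $(6d)^{-1}|\sum_{t=1}^{3d}H(t)G(t)|$ in absolute value. On each cell,
$$\Bigl|\sum HG\Bigr|\le\Bigl|\sum H\Bigr|+3\max|H|\cdot\operatorname{osc}G.$$

On a cell other than $C$, the function $f_{C,0}$ varies by $O(1/d)$, and $f_{C,1}-f_{C,0}=\psi/(35d)$ sums to zero. Hence $|\sum H|=O(j^2/d^2)$ and $\max|H|=O(j/d)$. On positive types, $G$ is nondecreasing with values in $[0,1]$, so its oscillations sum to at most one. These cells contribute $O(j^2/d)$ in total.

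On cell $C$, we have $\operatorname{osc}G=O(k/d)$ and $|H|\le1$. Also, $f_{C,\sigma}=(9C+dJ_\sigma)/(35d)+O(1/d)$ there. For $j\le2$, the first two columns of the table give $|\sum H|=O(1/d)$. For $j\ge3$, use $|\sum H|\le3$. This proves (21).

### B.3 Moments of a Component

*Decorate* each edge by choosing one of the three terms of $X_e$ in (1). The root edge is always a corner. Then $\ell_B$ is a sum of decorated moments.

A decorated moment vanishes if any of its corner edges has switch zero. Its coefficient at $T$ therefore vanishes unless $T$ contains all its corner labels. By inclusion-exclusion, that coefficient is at most $2^{|T|}$ times the largest absolute value of the moment. If $T\ne\varnothing$, it is also at most $2^{|T|}$ times the largest change caused by flipping one switch.

Every nonroot component of a cluster has $T_B\ne\varnothing$. Suppose that such a component is a tree with at most three edges.

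- With one or three edges, every decorated moment vanishes by the symmetry $t\mapsto-t$.
- With two edges, the all-corner moment is $2\varepsilon^3h^2\sigma\sigma'$. The only all-mask moment that can be nonzero uses the type of the middle vertex twice. By (20), their sum does not depend on the switches.

We may therefore discard the all-corner and all-mask decorations of these small nonroot trees. Call all other decorations *admissible*.

For a decorated component, choose a spanning tree that contains a spanning forest of the corner edges, including $e_0$ if present. Suppose that the tree has $a$ corner edges and $b$ mask edges, and that $c$ edges lie outside it. Every coefficient that we need is then bounded by
$$K^{|B|}\,\gamma\,m^a\eta^bh^c,\tag{22}$$
where $\gamma$ is given as follows.

1. If there is a corner edge, take $\gamma=\varepsilon$. At least $a+1$ vertices must have infinite type, which has probability at most $(2\varepsilon)^{a+1}$.
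2. If all edges are masks and $c\ge1$, take $\gamma=\varepsilon$. This uses $\eta\le\varepsilon h$.
3. For an all-mask tree, take $\gamma=d^{-2}$, unless three edges with the same label meet at a vertex. In that case take $\gamma=d^{-1}$. The moment factors over vertices, and (21) bounds the change of each factor when one switch is flipped.

Apply Cauchy-Schwarz over decorations and sum over the sets $T_B$. The sum in (19) is at most
$$\sum\varphi^{2\,\#\{\text{distinct corner labels}\}}\prod_BK^{|B|}\bigl(\gamma m^a\eta^bh^c\bigr)^2.\tag{23}$$
This sum runs over admissibly decorated edge sets $S\cup\{e_0\}$ with $|S|\le D$ whose components are connected through shared labels.

### B.4 Summing over Components

Reveal the components one at a time, and reveal each spanning tree outward from its first vertex. Charge $\varphi^2$ to the first corner edge with any given label. At every stage, at most $D+1$ corner labels have already appeared.

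Tree shapes, decorations, and choices among parallel comparisons cost at most $K\log n$ per edge. We omit these factors for now. Adding a tree edge means choosing the group of its new endpoint and one of $w$ items. By (15), the total weight of this step is
$$O\bigl((\varphi^2d+D+1)wm^2\bigr)=O(z^{-6})$$
for a corner edge, and $O(dw\eta^2)=O(z^{-20})$ for a mask edge.

A component has $v\le D+2$ vertices, so $v^2h^2\log n=o(1)$. Summing over sets of edges outside its tree therefore costs $O(1)$. If that set must be nonempty, the cost is $O(v^2h^2\log n)$, and the factor $v^2$ can be absorbed into $K^{|B|}$.

The root component begins with the fixed edge $e_0$. Its total weight is thus
$$W_0=O(\varphi^2\varepsilon^2m^2)=O(\varphi^2\varepsilon^4h^2).$$

Now sum over nonroot components that contain an edge with a prescribed label. For a tree, reveal that edge first. Together with a factor $\varepsilon^2$, it has weight $w^2\varepsilon^2m^2\asymp z^{16}$ if it is a corner, and $w^2\varepsilon^2\eta^2\asymp z^{-12}$ if it is a mask. For a component that is not a tree, use only that its first vertex lies in a prescribed group. With $k$ denoting the number of tree edges, we obtain these bounds.

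| Component | Total weight |
|---|---|
| All-corner tree, $k\ge4$ | $z^{16}z^{-6(k-1)}=z^{22-6k}$ |
| Tree with corners and masks, $k\ge2$ | $z^{16}z^{-20}z^{-6(k-2)}=z^{8-6k}$ |
| All-mask tree, $k\ge4$ | $z^{56}z^{-12}z^{-20(k-1)}=z^{64-20k}$ |
| Not a tree, $k\ge1$ | $w\varepsilon^2h^2z^{-6k}=O(z^{-6-6k})$ |

The factor $z^{56}$ is $d^{-4}/\varepsilon^2$. In the exceptional all-mask case, $\gamma^2$ is larger by $d^2$. However, the second and third of the three equally labeled edges then have no choice of group. This saves $d^2$, at the cost of at most $k^3$ ways to specify those edges, so the same bound holds.

Every entry of the table is $O(z^{-k/2})$. Restoring the omitted factors, the total weight of a nonroot component with a prescribed label is at most
$$W=\sum_{k\ge1}\bigl(Kz^{-1/2}\log n\bigr)^k=o(1),\tag{24}$$
uniformly over what has already been revealed.

It remains to choose how the components attach. Start a list with the edges of the root component. Scan the list. At each edge, append the edges of all unlisted components that share its label.

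If the $j$th nonroot component is found at position $p_j$, then $0=p_0\le p_1\le p_2\le\cdots\le|S|+1$. Therefore
$$1\le2^{|S|+1}\prod_j2^{-(p_j-p_{j-1})}.$$
Insert this inequality into (23), and absorb $2^{|S|+1}$ into the factors $K^{|B|}$. Summing over each increment $p_j-p_{j-1}$ costs at most $2$. The position $p_j$ prescribes a label of the next component, so summing over that component costs at most $W$. Hence (23) is at most
$$W_0\sum_{j\ge0}(2W)^j=O(\varphi^2\varepsilon^4h^2).$$
This proves (16).

### B.5 Conclusion of the Proof

We have $\mathbb E[x^2]=2\varphi\varepsilon^2h^2$. By (16), every polynomial $F$ of degree at most $D$ satisfies
$$\mathbb E(F-x)^2\ge\mathbb E[x^2]-K\varphi^2\varepsilon^4h^2=(2-o(1))\varphi\varepsilon^2h^2.$$

Take $F=\hat M_{i_0j_0}-M^0_{i_0j_0}$. Since $|X_{i_0j_0}-x|\le2\eta$ and $\eta^2=O(z^{-28}\varepsilon^2h^2)=o(\varphi\varepsilon^2h^2)$, the triangle inequality gives
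$$\mathbb E(\hat M_{i_0j_0}-M_{i_0j_0})^2\ge\varphi\varepsilon^2h^2.$$
Summing over the $(dw)^2$ choices of $(i_0,j_0)$ and using (15),
$$\mathbb E\|\hat M-M\|_F^2\ge(dw)^2\varphi\varepsilon^2h^2\asymp w\varphi\,dz^8\asymp nz=n\left(\frac{n^{1/6}}D\right)^{1/25}.\qquad∎$$
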